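# ON BIVARIATE NORMAL CONSTRAINTS AND THE CONVERGENCE OF PRÉKOPA'S PROCEDURE

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A joint probabilistic constraint requires several random inequalities to hold together with probability at least $p$. We consider the problem

$$\begin{aligned}&\min f(\mathbf x)\\ &\text{subject to}\\ &G(\mathbf x)=\mathbf P\big(g_i(\mathbf x)\ge\beta_i,\ i=1,\dots,m\big)\ge p,\\ &\mathbf a_i'\mathbf x\ge b_i,\quad i=1,\dots,M,\end{aligned}\tag{1.1}$$

where $\beta_1,\dots,\beta_m$ are random variables, $0<p<1$, and the $g_i$ are defined on an open convex set $K\subset\mathbb R^n$. Let $Q$ be the polyhedron given by the linear constraints, and let

$$D=\{\mathbf x\in Q\cap K:\ G(\mathbf x)\ge p\}$$

be the feasible set. Gradients are row vectors. The algorithm will be studied under the following assumptions.¹

- **A.1.** $Q$ is bounded, and $D$ is nonempty and closed.
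- **A.2.** $G$ is continuously differentiable on $K$. The function $f$ is convex and continuously differentiable on an open convex set containing $D$.
- **A.3.** If $\mathbf x\in D$ and $G(\mathbf x)=p$, then $\nabla G(\mathbf x)(\mathbf y-\mathbf x)>0$ for some $\mathbf y\in D$.
- **A.4.** $D$ is convex.

The main result of PRÉKOPA [4] has two parts.

1. If $m=2$, the $\beta_i$ are jointly normal and the $g_i$ are concave, then $D$ is convex for $p$ above a threshold, which is about $0.64$ for the worst correlation [4, Theorems 4–6 and Lemma 4].
2. For any $m$, if $G$ is quasi-concave and satisfies the regularity conditions above, then a feasible direction procedure of ZOUTENDIJK [10] solves (1.1) [4, Theorem 7 and Section 6].

Our purpose is to give short, self-contained proofs of both parts. We prove the first for every $p$ and every correlation, and the second under A.1–A.4.

The first part is nowadays deduced from Prékopa's later theorem on logarithmic concave measures [5], [6], which also removes the threshold. That theorem is much more general. Its shortest proofs known to us first establish the one-dimensional Prékopa–Leindler inequality, by a monotone change of variables or by comparing level sets (see [2]). We replace this step by the computation of one second derivative, whose sign can be read from the identity (3.3). We have not found this argument in the literature.

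The second part belongs to the convergence theory of TOPKIS and VEINOTT [8]. The textbook treatment [1, Chapter 10] shows that accumulation points are Fritz John points. Optimality then requires a constraint qualification and a sufficiency theorem. Our proof uses no multipliers, no theorem of the alternative and no estimate of the step lengths. Here the simplification lies in the arrangement, since the individual devices are known.²

> ¹ These follow from the hypotheses of [4]: those of its Section 1, the boundedness of $Q$ in its Section 4, and the quasi-concavity of $G$ in its Section 6.
>
> ² Functions such as (2.2) are used systematically by POLAK [3]. Comparison with a fixed step is the device by which ZANGWILL [9] shows that exact line search is a closed map. The perturbation toward $\mathbf y$ in Lemma 3 has a counterpart in [4, Lemma 2]. Lemma 1 is classical (see [7]). The derivative formula used in Section 3 and the ratio $\Phi/\phi$ both occur in [4].

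## 2 Preliminary Lemmas

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put

$$R=\Phi/\phi,\qquad L=R'/R.$$

**LEMMA 1** *The functions $R$ and $L$ are positive and nondecreasing on the real line.*

PROOF. We have

$$R(t)=\int_0^\infty\frac{\phi(t-u)}{\phi(t)}\,du=\int_0^\infty e^{tu-u^2/2}\,du .$$

Differentiation under the integral sign gives $R'>0$. The Cauchy–Schwarz inequality gives $(R')^2\le RR''$, which says that $L'\ge0$. □

The next two lemmas assume A.2–A.4. Fix $\delta>0$, and for $\mathbf x\in D$, $\mathbf w\in Q$ define

$$\ell(\mathbf x,\mathbf w)=G(\mathbf x)-p+\nabla G(\mathbf x)(\mathbf w-\mathbf x),\tag{2.1}$$

$$H(\mathbf x,\mathbf w)=\max\{\nabla f(\mathbf x)(\mathbf w-\mathbf x),\ -\ell(\mathbf x,\mathbf w)/\delta\}.\tag{2.2}$$

The function $H$ is continuous on $D\times Q$, and $H(\mathbf x,\mathbf x)=0$.

**LEMMA 2** *If $H(\mathbf x,\mathbf w)<0$, then for all small $t>0$ the point $\mathbf u=\mathbf x+t(\mathbf w-\mathbf x)$ lies in $Q\cap K$ and satisfies $G(\mathbf u)>p$ and $f(\mathbf u)<f(\mathbf x)$.*

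PROOF. The set $Q$ is convex and $K$ is open, so $\mathbf u\in Q\cap K$ for small $t$. Writing $H(\mathbf x,\mathbf w)=-c$, we have

$$\begin{aligned}G(\mathbf u)-p&=(1-t)(G(\mathbf x)-p)+t\,\ell(\mathbf x,\mathbf w)+o(t)\ \ge\ \delta ct+o(t),\\ f(\mathbf u)-f(\mathbf x)&=t\,\nabla f(\mathbf x)(\mathbf w-\mathbf x)+o(t)\ \le\ -ct+o(t).\qquad\square\end{aligned}$$

**LEMMA 3** *If $\mathbf x\in D$ is not optimal for (1.1), then $H(\mathbf x,\mathbf w)<0$ for some $\mathbf w\in Q$.*

PROOF. Take $\mathbf v\in D$ with $f(\mathbf v)<f(\mathbf x)$. Since $f$ is convex, $\nabla f(\mathbf x)(\mathbf v-\mathbf x)<0$.

If $G(\mathbf x)>p$, then $\ell(\mathbf x,\mathbf x)>0$, and $\mathbf w=(1-\varepsilon)\mathbf x+\varepsilon\mathbf v$ works for small $\varepsilon>0$.

If $G(\mathbf x)=p$, then $\ell(\mathbf x,\mathbf v)\ge0$, because $G\ge p$ on the segment from $\mathbf x$ to $\mathbf v$ by A.4. The vector $\mathbf y$ of A.3 satisfies $\ell(\mathbf x,\mathbf y)>0$. As $\ell(\mathbf x,\cdot)$ is affine, $\mathbf w=(1-\varepsilon)\mathbf v+\varepsilon\mathbf y$ works for small $\varepsilon>0$. □

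## 3 Quasi-concavity of the Bivariate Normal Distribution Function

Let $\xi,\eta$ be independent standard normal random variables. For $-1\le r\le1$ put $s=\sqrt{1-r^2}$ and

$$F(\mathbf z)=\Phi(z_1,z_2;r)=\mathbf P(\xi\le z_1,\ r\xi+s\eta\le z_2).$$

This is the standardized bivariate normal distribution function with correlation $r$. It is quasi-concave if its minimum over every segment is attained at an endpoint, or equivalently if all the sets $\{F\ge p\}$ are convex.

**THEOREM 1** *For every $r\in[-1,1]$, the function $F$ is quasi-concave in the whole plane.*

PROOF. First let $|r|<1$, and set

$$v_1=\frac{z_2-rz_1}{s},\qquad v_2=\frac{z_1-rz_2}{s}.$$

Conditioning on one coordinate gives $\partial F/\partial z_i=\phi(z_i)\Phi(v_i)$. Since $z_1^2+v_1^2=z_2^2+v_2^2$, the two products $\phi(z_i)\phi(v_i)$ have a common value $\rho(\mathbf z)>0$. Hence

$$\nabla F(\mathbf z)=\rho(\mathbf z)\,\big(R(v_1),\,R(v_2)\big).\tag{3.1}$$

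Suppose that the minimum of $F$ over a segment is attained at a point $\mathbf z$ strictly between its endpoints. Let $R_i$ and $L_i$ be the values of $R(v_i)$ and $L(v_i)$ at this point. The segment is orthogonal to $\nabla F(\mathbf z)$, so it is parallel to $\mathbf d=(R_2,-R_1)'$. Thus $h(t)=F(\mathbf z+t\mathbf d)$ has a local minimum at $0$. By (3.1),

$$h'(t)=\rho(\mathbf z+t\mathbf d)\left[R_2\,R\Big(v_1-t\,\frac{R_1+rR_2}{s}\Big)-R_1\,R\Big(v_2+t\,\frac{R_2+rR_1}{s}\Big)\right].$$

The bracket vanishes at $t=0$, and $R'=LR$. Therefore

$$h''(0)=-\frac{\rho(\mathbf z)R_1R_2}{s}\,\big[L_1(R_1+rR_2)+L_2(R_2+rR_1)\big].\tag{3.2}$$

Now

$$L_1(R_1+rR_2)+L_2(R_2+rR_1)=(L_1-L_2)(R_1-R_2)+(1+r)(L_1R_2+L_2R_1).\tag{3.3}$$

By Lemma 1, the first term on the right is nonnegative and the second is positive. So $h''(0)<0$, which is impossible at a local minimum.

For $r=\pm1$, dominated convergence shows that $F$ is the pointwise limit of the functions just treated. Pointwise limits preserve quasi-concavity. □

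**THEOREM 2** *Let $m=2$, let $\beta_1,\beta_2$ be jointly normal with positive variances, and let $g_1,g_2$ be concave. Then $G$ is quasi-concave on $K$, and $D$ is convex for every $p$.*

PROOF. Standardizing the $\beta_i$ preserves the concavity of the $g_i$. We may therefore write $G=F\circ\mathbf g$, where $\mathbf g=(g_1,g_2)'$. Since $F$ is nondecreasing in each variable, Theorem 1 gives, for $0\le\lambda\le1$,

$$G(\lambda\mathbf x+(1-\lambda)\mathbf y)\ge F\big(\lambda\mathbf g(\mathbf x)+(1-\lambda)\mathbf g(\mathbf y)\big)\ge\min\{G(\mathbf x),G(\mathbf y)\}.\qquad\square$$

**REMARK 1** Theorem 1 contains Theorems 2, 4, 5 and 6 of [4]. The tools used there, a criterion for quasi-concavity and a sharp bound for concavity in each variable separately [4, Theorems 1 and 3], are neither needed nor reproved.

## 4 Algorithm for Problem (1.1)

From now on $m$ and the distribution are arbitrary, and A.1–A.4 hold. The procedure of [4] starts at any $\mathbf x_1\in D$. Given $\mathbf x_k\in D$, it solves the following linear program in $(\mathbf w,\tau)$:

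$$\begin{aligned}&\min\tau\\ &\text{subject to}\\ &G(\mathbf x_k)+\nabla G(\mathbf x_k)(\mathbf w-\mathbf x_k)+\delta\tau\ge p,\\ &\nabla f(\mathbf x_k)(\mathbf w-\mathbf x_k)\le\tau,\qquad \mathbf w\in Q.\end{aligned}\tag{4.1}$$

For fixed $\mathbf w$ the least admissible $\tau$ is $H(\mathbf x_k,\mathbf w)$. Thus (4.1) minimizes $H(\mathbf x_k,\cdot)$ over the compact set $Q$. Let $\mathbf w_k$ be any minimizer. The optimal value is at most $H(\mathbf x_k,\mathbf x_k)=0$.

If this value is $0$, the procedure stops. Otherwise $\mathbf x_{k+1}$ is any minimizer of $f$ on

$$D\cap\{\mathbf x_k+\lambda(\mathbf w_k-\mathbf x_k):\ \lambda\ge0\}.\tag{4.2}$$

This set is a compact segment containing $\mathbf x_k$, so $f(\mathbf x_{k+1})\le f(\mathbf x_k)$.

**THEOREM 3** *Under A.1–A.4, the optimal value of (4.1) is $0$ if and only if $\mathbf x_k$ is optimal for (1.1).*

PROOF. If the value is negative, Lemma 2 gives a better feasible point. If $\mathbf x_k$ is not optimal, Lemma 3 shows that the value is negative. □

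## 5 Convergence of the Procedure

**THEOREM 4** *Under A.1–A.4, if the procedure does not stop, then every accumulation point of $\mathbf x_1,\mathbf x_2,\dots$ is optimal for (1.1), and*

$$\lim_{k\to\infty}f(\mathbf x_k)=\min_{\mathbf x\in D}f(\mathbf x).$$

PROOF. Accumulation points exist because $D$ is compact. Let $\bar{\mathbf x}$ be one, and choose a subsequence along which $(\mathbf x_k,\mathbf w_k)\to(\bar{\mathbf x},\bar{\mathbf w})\in D\times Q$. The whole sequence $f(\mathbf x_k)$ is nonincreasing, so it converges to $f(\bar{\mathbf x})$ from above. It remains to show that $\bar{\mathbf x}$ is optimal.

Suppose it is not, and take $\mathbf w$ from Lemma 3. Passing to the limit in $H(\mathbf x_k,\mathbf w_k)\le H(\mathbf x_k,\mathbf w)$ gives

$$H(\bar{\mathbf x},\bar{\mathbf w})\le H(\bar{\mathbf x},\mathbf w)<0.$$

By Lemma 2 we can fix $t\in(0,1)$ such that $\mathbf u=\bar{\mathbf x}+t(\bar{\mathbf w}-\bar{\mathbf x})$ satisfies

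$$\mathbf u\in K,\qquad G(\mathbf u)>p,\qquad f(\mathbf u)<f(\bar{\mathbf x}).\tag{5.1}$$

These conditions are open. The points $\mathbf u_k=\mathbf x_k+t(\mathbf w_k-\mathbf x_k)$ lie in $Q$ and tend to $\mathbf u$ along the subsequence, so some $\mathbf u_k$ also satisfies (5.1). This $\mathbf u_k$ belongs to the set (4.2). Hence

$$f(\mathbf x_{k+1})\le f(\mathbf u_k)<f(\bar{\mathbf x}),$$

which contradicts convergence from above. □

**REMARK 2** In the bivariate normal case with concave $g_1,g_2$, Theorem 2 supplies A.4. Under A.1–A.3 the procedure therefore solves (1.1), with no threshold on $p$.

## 6 Extension to More Constraints

Sections 4 and 5 place no restriction on $m$, but Section 3 is limited to two random variables. For normal distributions with $m>2$, quasi-concavity is only announced in [4, Section 7], and we do not prove it here. It follows from the theorem of [6] that a distribution with a logarithmic concave density has a logarithmic concave distribution function.

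Theorems 3 and 4 also extend to finitely many constraints $G_j(\mathbf x)\ge p_j$, as in [4, Remark 4]. In that case A.2 is required of each $G_j$, and A.3 asks for one $\mathbf y$ serving all the constraints active at $\mathbf x$. Replace $\ell$ in (2.2) by $\min_j\ell_j$, where $\ell_j$ is (2.1) formed with $G_j$ and $p_j$. The estimate of Lemma 2 holds for each $j$. In Lemma 3, first choose $\mathbf w$ for the active constraints as in the second case, taking $\mathbf w=\mathbf v$ if there are none. Then move $\mathbf w$ toward $\mathbf x$ until the remaining $\ell_j$ are positive too. The proofs of the two theorems are unchanged.
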